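\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{natbib}
\allowdisplaybreaks

\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}_T^{\mathrm{DOG}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\enorm}[1]{\lVert#1\rVert_{\mathbb{E}}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\cir}[1]{\text{\textcircled{\scriptsize #1}}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
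\newtheorem{Assumption}{Assumption}

\title{Decentralized Online Learning: A Short Proof of the Dynamic Regret Bound without a Consensus Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zhao, Yu, Zhao, Tang, Qiu and Liu gave a dynamic regret bound for the decentralized online gradient (DOG) method. For $n$ users, $T$ iterations and path length $M$, its leading term is $\mathcal{O}\big(\sqrt{(n^2TG^2+nT\sigma^2)(M+1)}\big)$, where $G$ bounds the expected gradients and $\sigma^2$ bounds the gradient variance. We prove their theorem in about one page, for every learning rate, with smaller constants and without its cubic term. The proof needs no bound on how far the local models are from consensus. Instead, it bounds the correlation between a current gradient and a past one, by comparing with the models that the users would hold had they only averaged since then. The same step replaces an inequality of the original proof that is false in general.
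\end{abstract}

\section{Introduction}

In decentralized online learning, each of $n$ users sees a private stream of losses and shares only a model with its neighbors. \citet{zhao2019} explained what such sharing can achieve. They separate each loss into an adversarial component of size $G$ and a stochastic component of size $\sigma$. Users who learn alone have the total static regret guarantee $\mathcal{O}(\sqrt{n^2TG^2+n^2T\sigma^2})$. The main theorem of \citet{zhao2019} lowers $n^2T\sigma^2$ to $nT\sigma^2$ for DOG, up to terms that do not grow with $T$, and it allows the reference point to move.

Their proof splits the regret into three parts and relies on five lemmas. These lead to a bound on the \emph{consensus error}, the squared distance of the local models from their average. That bound is not enough by itself. Every local model carries fresh noise of size $\eta\sigma$, where $\eta$ is the learning rate, so the Cauchy--Schwarz inequality charges at least $n\eta G\sigma$ per iteration. When $\sigma=\sqrt nG$, this exceeds the target $\eta(nG^2+\sigma^2)$ by a factor $\sqrt n/2$. One must therefore also show that the noise cancels. This suggests a question: \emph{Does the cancellation alone prove the theorem?}

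In this paper, we show that it does.
\begin{itemize}[leftmargin=*]
\item (\textbf{One estimate for the network.}) The regret is that of ordinary online gradient descent, plus a sum of correlations between current and past gradients. The three-line estimate \eqref{eq:key} bounds each correlation, and it is the only estimate that involves smoothness.
\item (\textbf{Full strength.}) We add no assumption. The learning rate is arbitrary, the confusion matrix need not be symmetric, and the bound is no larger than the original one in any term.
\item (\textbf{A repair.}) The cancellation step of \citet{zhao2019} overlooks a dependence between the average model and past noise. Section~\ref{sec:analysis} gives a two-user counterexample to that step. Our proof confirms that their theorem is nevertheless true.
\end{itemize}

\textbf{Notations.}
\begin{itemize}[leftmargin=*]
\item $\norm{\cdot}$ is the Euclidean norm of a vector or the spectral norm of a matrix. We write $[n]=\{1,\dots,n\}$ and $\bJ=\frac1n\mathbf{1}\mathbf{1}^\top$, and we use the convention $0^0=1$.
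\item For random matrices, $\ip{\bY,\bZ}=\mathrm{tr}(\bY^\top\bZ)$, and $\enorm{\bZ}=(\EE\ip{\bZ,\bZ})^{1/2}$ is the usual $L^2$ norm. For a deterministic matrix $\bB$ we have $\enorm{\bB\bZ}\le\norm{\bB}\enorm{\bZ}$, so the Cauchy--Schwarz inequality gives $|\EE\ip{\bY,\bB\bZ}|\le\norm{\bB}\enorm{\bY}\enorm{\bZ}$.
\end{itemize}

\section{Related work}

\textbf{Decentralized online learning.} The model and the theorem are due to \citet{zhao2019}, who build on the dynamic regret analysis of \citet{shahrampour2018}. Our comparisons refer to their arXiv text. We have not examined the proof in the later journal version, and we know of no proof by other authors. \citet{he2019} study the same loss model on directed networks without smoothness. Their bound is for static regret, and its noise term has the form $\sigma(1+\sqrt{nC})\sqrt{nT}$, so it does not imply the theorem. \citet{patel2023} study when collaboration helps under intermittent communication.

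\textbf{Decentralized stochastic optimization.} Following the average model, and expanding the local models in powers of the confusion matrix, are classical techniques \citep{nedic2009,duchi2012dual}. \citet{zhao2019} use both, and the aim of cancelling the noise inside that expansion is also theirs. Sharp analyses for fixed objectives combine a descent inequality with a recursion for the consensus error, under a restriction on the learning rate \citep{koloskova2020,takezawa2026}. Our way of cancelling the noise adapts a standard device from optimization with dependent samples: replace an iterate by an earlier one and pay for the distance between them \citep{duchi2012ergodic}. We use a separate lag for each term of the expansion, and we carry the earlier iterate forward by averaging alone. The second choice is what keeps the consensus error out of the proof.

\textbf{Dynamic regret.} The path-length analysis of online gradient descent is due to \citet{zinkevich2003}. Our treatment of the average model is that analysis, with the summation by parts arranged as in \citet[Lemma 1]{jacobsen2022}. We include the computation, so the proof depends on none of the cited results.

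\section{Problem formulation}

The users are the nodes $i\in[n]$ of a graph. At iteration $t\in[T]$, user $i$ holds a model $\x_{i,t}\in\RR^d$ and pays $f_{i,t}(\x_{i,t};\xi_{i,t})$. As in \citet{zhao2019}, the functions $f_{i,t}$ and the distributions $D_{i,t}$ are arbitrary but not random, and the samples $\xi_{i,t}\sim D_{i,t}$ are independent over $i$ and $t$. The expected loss is $F_{i,t}(\x)=\EE f_{i,t}(\x;\xi_{i,t})$.

Fix any deterministic reference points $\x_1^\ast,\dots,\x_T^\ast$ with $\sum_{t=1}^{T-1}\norm{\x_{t+1}^\ast-\x_t^\ast}\le M$. The dynamic regret of an algorithm $A$ against them is
\[
\mathcal{R}_T^{A}=\EE\sum_{t=1}^T\sum_{i=1}^n\big(f_{i,t}(\x_{i,t};\xi_{i,t})-f_{i,t}(\x_t^\ast;\xi_{i,t})\big).
\]
Choosing the sequence with the least expected loss gives the regret of \citet{zhao2019}. The case $M=0$ is the static regret.

\section{Decentralized Online Gradient (DOG) algorithm}

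We first recall the algorithm and then state its guarantees. All proofs are in the supplementary materials.

\subsection{Algorithm description}

The confusion matrix $\bW\in\RR^{n\times n}$ has $\bW_{ij}=0$ whenever distinct users $i$ and $j$ are not neighbors. Given a learning rate $\eta>0$, DOG starts from $\x_{i,1}=\mathbf{0}$ and sets
\[
\x_{i,t+1}=\sum_{j=1}^n\bW_{ij}\x_{j,t}-\eta\g_{i,t},
\qquad
\g_{i,t}=\nabla f_{i,t}(\x_{i,t};\xi_{i,t}).
\]
We denote the averages over users by $\bar\x_t=\frac1n\sum_i\x_{i,t}$ and $\bar\g_t=\frac1n\sum_i\g_{i,t}$.

\subsection{Dynamic regret analysis}
\label{sec:analysis}

\begin{Assumption}
\label{as:main}
The following hold for all $i\in[n]$ and $t\in[T]$.
\begin{itemize}[leftmargin=*]
\item The loss $f_{i,t}(\cdot;\xi)$ is convex and its gradient is $L$-Lipschitz. Consequently $\nabla F_{i,t}=\EE\nabla f_{i,t}(\cdot;\xi_{i,t})$ is $L$-Lipschitz too.
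\item For every $\x$, we have $\norm{\nabla F_{i,t}(\x)}\le G$ and $\EE\norm{\nabla f_{i,t}(\x;\xi_{i,t})-\nabla F_{i,t}(\x)}^2\le\sigma^2$.
\item $\norm{\x_t^\ast}\le\sqrt R$ and $\EE\norm{\bar\x_t}\le\sqrt R$.
\item $\bW$ is doubly stochastic and $\rho:=\norm{\bW-\bJ}<1$.
\end{itemize}
\end{Assumption}

These are the assumptions of \citet{zhao2019}, with the third one made explicit. They state it as a diameter bound $\norm{\x-\mathbf{y}}^2\le R$ and use it in the form $\norm{\x_t^\ast}\le\sqrt R$ and $\norm{\bar\x_t}\le\sqrt R$. We need the latter bound only in expectation, and not at all when $M=0$.

\begin{Theorem}
\label{thm:regret}
Under Assumption~\ref{as:main}, for every $\eta>0$,
\begin{equation}
\label{eq:new}
\Reg\le\frac{\eta T\sigma^2}{2}
+\frac{L\sigma\sqrt{G^2+\sigma^2}}{(1-\rho)^2}\,nT\eta^2
+\frac{n}{2\eta}\big(2\sqrt RM+R\big)
+\Big(\frac12+\frac1{1-\rho}\Big)n\eta TG^2.
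\end{equation}
In particular, Theorem 1 of \citet{zhao2019} holds:
\begin{equation}
\label{eq:old}
\Reg\le\eta T\sigma^2+C_0nT\eta^2+C_1nT\eta^3+\frac{n}{2\eta}\big(4\sqrt RM+R\big)+C_2n\eta TG^2,
\end{equation}
where $C_0=\frac{2L(G^2+\sigma^2)}{(1-\rho)^2}$, $C_1=\frac{4L^2(G^2+\sigma^2)}{(1-\rho)^2}$ and $C_2=2+\frac1{1-\rho}$.
\end{Theorem}

With their learning rate, we obtain their Corollary 1 without its term of order $n^{5/2}/\sqrt T$.

\begin{Corollary}
\label{cor:tuned}
Suppose that $D=M\sqrt R+R$ and $S=nG^2+\sigma^2$ are positive, and let $\eta=\sqrt{(1-\rho)nD/(TS)}$. Under Assumption~\ref{as:main},
\[
\Reg\le\frac52\sqrt{\frac{TD(n^2G^2+n\sigma^2)}{1-\rho}}+\frac{Ln^2D}{1-\rho}.
\]
\end{Corollary}

We make three comments on the proof.
\begin{itemize}[leftmargin=*]
\item (\textbf{Insight.}) Noise drawn $k$ iterations ago survives in the disagreement between users with weight at most $\eta\rho^{k-1}$. It has mean zero, so it matters only through its correlation with the current expected gradient. That correlation can come only from the last $k$ gradient steps, which change the expected gradient by an amount of order $Lk\eta$. The total cost is therefore of order $L\eta^2\sum_kk\rho^{k-1}$, which is of second order in $\eta$.

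\item (\textbf{What is no longer needed.}) The original proof moves the gradients from $\x_{i,t}$ to $\bar\x_t$ twice, and pays the consensus error each time. We never move them there. This removes the consensus bound and the convolution inequality behind it (their Lemmas 5 and 4), together with the $\eta^3$ term. The Young inequalities and the proximal optimality argument also disappear. The facts in their Lemmas 1--3 are still used, but each takes one line, without the Birkhoff--von Neumann theorem or a spectral decomposition.

\item (\textbf{The step that is repaired.}) To bound their term $J_1(t)$, \citet{zhao2019} claim that
\begin{equation}
\label{eq:false}
\frac1n\,\EE\sum_{i=1}^n\ip{\nabla F_{i,t}(\bar\x_t),\x_{i,t}-\bar\x_t}\le\frac{\eta G^2}{1-\rho}.
\end{equation}
The derivation replaces past stochastic gradients by their means, although $\bar\x_t$ depends on them. For a counterexample, take $n=T=2$, $d=1$, $\eta=1$ and $\bW=\bJ$. Let $f_{1,1}(x;\xi)=6\xi x$ with $\xi$ uniform on $\{-1,1\}$, let $f_{1,2}(x)=\sqrt{1+x^2}$, and give user 2 zero losses. Assumption~\ref{as:main} holds with $G=L=1$, $\sigma=6$, $\rho=0$, $R=9$ and $x_t^\ast=0$. Here $x_{1,2}=-6\xi$ and $\bar x_2=-3\xi$. At $t=2$, the left side of \eqref{eq:false} is $9/(2\sqrt{10})>1.4$, while the right side is $1$.
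\end{itemize}

Although the regret bound does not use it, the consensus guarantee in Theorem 2 of \citet{zhao2019} follows from the same expansion. It even holds at every single iteration.

\begin{Theorem}
\label{thm:consensus}
In the setting of Corollary~\ref{cor:tuned}, for every $t\in[T]$,
\[
\frac1n\,\EE\sum_{i=1}^n\norm{\x_{i,t}-\bar\x_t}^2\le\frac{nD}{(1-\rho)T}.
\]
\end{Theorem}

\section{Conclusion}

The dynamic regret bound of DOG follows from the usual analysis of online gradient descent and one correlation estimate. Comparing the current models with averaged past models cancels the noise rigorously, makes the consensus lemma unnecessary, and gives a smaller bound.

\newpage

\section*{Supplementary materials for theoretical analysis}

Let $\bX_t,\bG_t\in\RR^{n\times d}$ have rows $\x_{i,t}$ and $\g_{i,t}$. Let $\nabla F_t$ be the map that applies $\nabla F_{i,t}$ to row $i$ of a matrix, for each $i$. It is $L$-Lipschitz in the Frobenius norm. Write $\bG_t=\bH_t+\bN_t$, where $\bH_t=\nabla F_t(\bX_t)$ is the expected gradient and $\bN_t$ is the noise.

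\medskip
\noindent\textbf{Proof to Theorem~\ref{thm:regret}:}
\begin{proof}
Given the samples drawn before iteration $s$, the matrices $\bX_s$ and $\bH_s$ are fixed, and the rows of $\bN_s$ are independent, with mean zero and second moment at most $\sigma^2$. Cross terms therefore vanish, and
\begin{equation}
\label{eq:moments}
\enorm{\bH_s}^2\le nG^2,\qquad
\enorm{\bN_s}^2\le n\sigma^2,\qquad
\enorm{\bG_s}^2\le n(G^2+\sigma^2),\qquad
\EE\norm{\bar\g_s}^2\le G^2+\frac{\sigma^2}{n}.
\end{equation}
Jensen's inequality gives $\sum_i(\sum_j\bW_{ij}v_j)^2\le\sum_{i,j}\bW_{ij}v_j^2=\sum_jv_j^2$, so $\norm{\bW}\le1$. Since $\bW\bJ=\bJ\bW=\bJ^2=\bJ$, the matrix $\bB_k:=\bW^{k-1}-\bJ$ equals $(\bW-\bJ)^{k-1}(\bI-\bJ)$, so $\norm{\bB_k}\le\rho^{k-1}$ for all $k\ge1$.

By convexity, and because $\EE\ip{\bN_t,\bX_t-\bJ\bX_t}=0$,
\begin{equation}
\label{eq:split}
\Reg\le\sum_{t=1}^T\sum_{i=1}^n\EE\ip{\g_{i,t},\x_{i,t}-\x_t^\ast}
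=\sum_{t=1}^T\underbrace{\EE\ip{\bH_t,\bX_t-\bJ\bX_t}}_{I_1(t)}
+n\sum_{t=1}^T\underbrace{\EE\ip{\bar\g_t,\bar\x_t-\x_t^\ast}}_{I_2(t)}.
\end{equation}

\emph{Bounding $I_1(t)$.} Iterating $\bX_{t+1}=\bW\bX_t-\eta\bG_t$ gives
\begin{equation}
\label{eq:unroll}
\bX_t-\bW^k\bX_{t-k}=-\eta\sum_{j=1}^k\bW^{j-1}\bG_{t-j}\qquad(0\le k<t).
\end{equation}
Take $k=t-1$, use $\bX_1=\mathbf{0}$, and multiply by $\bI-\bJ$ to get
\begin{equation}
\label{eq:expand}
\bX_t-\bJ\bX_t=-\eta\sum_{k=1}^{t-1}\bB_k\bG_{t-k}.
\end{equation}
For $1\le k<t$ and $s=t-k$, we have
\begin{align}
\nonumber
\big|\EE\ip{\bH_t,\bB_k\bG_s}\big|
&\overset{\cir{1}}{=}\big|\EE\ip{\bH_t,\bB_k\bH_s}+\EE\ip{\nabla F_t(\bX_t)-\nabla F_t(\bW^k\bX_s),\bB_k\bN_s}\big|\\
\nonumber
&\overset{\cir{2}}{\le}\rho^{k-1}\Big(nG^2+L\enorm{\bX_t-\bW^k\bX_s}\sqrt n\,\sigma\Big)\\
\label{eq:key}
&\overset{\cir{3}}{\le}n\rho^{k-1}\Big(G^2+k\eta L\sigma\sqrt{G^2+\sigma^2}\Big).
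\end{align}
In $\cir{1}$, the inserted matrix $\nabla F_t(\bW^k\bX_s)$ depends only on samples drawn before iteration $s$, so its inner product with $\bB_k\bN_s$ has mean zero. Step $\cir{2}$ uses the Cauchy--Schwarz inequality, smoothness and \eqref{eq:moments}. In $\cir{3}$, each of the $k$ summands $\bW^{j-1}\bG_{t-j}$ in \eqref{eq:unroll} has $L^2$ norm at most $\sqrt{n(G^2+\sigma^2)}$.

Since $\sum_{k\ge1}\rho^{k-1}=(1-\rho)^{-1}$ and $\sum_{k\ge1}k\rho^{k-1}=(1-\rho)^{-2}$, \eqref{eq:expand} and \eqref{eq:key} give
\begin{equation}
\label{eq:I1}
I_1(t)\le\frac{n\eta G^2}{1-\rho}+\frac{n\eta^2L\sigma\sqrt{G^2+\sigma^2}}{(1-\rho)^2}.
\end{equation}

\emph{Bounding $I_2(t)$.} The columns of $\bW$ sum to one, so $\bar\x_{t+1}=\bar\x_t-\eta\bar\g_t$. Expanding $\norm{\bar\x_{t+1}}^2$ gives
\[
2\eta\ip{\bar\g_t,\bar\x_t-\x_t^\ast}
=\eta^2\norm{\bar\g_t}^2+\norm{\bar\x_t}^2-\norm{\bar\x_{t+1}}^2+2\ip{\bar\x_{t+1}-\bar\x_t,\x_t^\ast}.
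\]
As $\bar\x_1=\mathbf{0}$, the last three terms sum over $t\in[T]$ to
\[
2\ip{\bar\x_{T+1},\x_T^\ast}-\norm{\bar\x_{T+1}}^2+2\sum_{t=1}^{T-1}\ip{\bar\x_{t+1},\x_t^\ast-\x_{t+1}^\ast}
\le\norm{\x_T^\ast}^2+2\sum_{t=1}^{T-1}\norm{\bar\x_{t+1}}\norm{\x_t^\ast-\x_{t+1}^\ast}.
\]
Taking expectations, and using Assumption~\ref{as:main} and \eqref{eq:moments}, we get
\begin{equation}
\label{eq:I2}
\sum_{t=1}^TI_2(t)\le\frac{\eta T}{2}\Big(G^2+\frac{\sigma^2}{n}\Big)+\frac{R+2\sqrt RM}{2\eta}.
\end{equation}

Substituting \eqref{eq:I1} and \eqref{eq:I2} into \eqref{eq:split} proves \eqref{eq:new}. Then \eqref{eq:old} follows term by term, because $\sigma\sqrt{G^2+\sigma^2}\le G^2+\sigma^2$.
\end{proof}

\noindent\textbf{Proof to Corollary~\ref{cor:tuned}:}
\begin{proof}
Since $\sigma\sqrt{G^2+\sigma^2}\le S$, inequality \eqref{eq:new} gives
\[
\Reg\le\frac{nD}{\eta}+\frac32\cdot\frac{\eta TS}{1-\rho}+\frac{LnTS\eta^2}{(1-\rho)^2}.
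\]
For the chosen $\eta$, both $nD/\eta$ and $\eta TS/(1-\rho)$ equal $\sqrt{nDTS/(1-\rho)}$, and the last term equals $Ln^2D/(1-\rho)$.
\end{proof}

\noindent\textbf{Proof to Theorem~\ref{thm:consensus}:}
\begin{proof}
The triangle inequality in \eqref{eq:expand}, together with \eqref{eq:moments}, gives $\enorm{\bX_t-\bJ\bX_t}\le\eta\sqrt{n(G^2+\sigma^2)}/(1-\rho)$. Square this, divide by $n$, and use $\eta^2(G^2+\sigma^2)\le\eta^2S=(1-\rho)nD/T$.
\end{proof}

\end{document}
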